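# Distant witnesses: Worst-case first-mover inference on the square lattice at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A new technology spreads by noisy best responses in a network coordination game, and one snapshot is taken at time $t$. How much of the snapshot is needed to decide which of two nearby agents is the more likely first mover? We answer this in the worst case on the square torus, for every $t>0$ and every payoff ratio that favors the new technology and creates no ties. At high noise a bounded neighborhood suffices. At any sufficiently low fixed noise there is a periodic snapshot in which one agent, arbitrarily far away, decides the comparison by a large factor. When the inverse noise is at least the number of agents, the comparison is NP-hard, even if both candidates solve the shortest path problem of Berry and Subramanian.

## I. INTRODUCTION

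Logit dynamics in a network coordination game are a standard model for the spread of an innovation [2], [3]. Berry and Subramanian [1] asked who moved first, given a snapshot of the adopters. They showed that on a fixed network with small enough noise, the maximum likelihood estimate solves a shortest path problem. They left open how to separate tied solutions and how to handle large networks.

For large networks there is an obvious approach. Agents revise at rate one, so with high probability influence travels only a bounded distance by time $t$. This suggests comparing two candidates using only the part of the snapshot around them. We ask whether this is valid.

On the square torus it is valid at high noise (Proposition 1). At low noise, for tie-free payoffs and specially constructed snapshots, it fails however short the observation time. A single agent at any distance can tilt the odds by a prescribed factor, at a noise level independent of the network size (Theorem 1). If the inverse noise is at least the number of agents, breaking a shortest path tie is NP-hard (Theorem 2).

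In epidemic models without spontaneous infection [4], the source estimate depends on the whole infected set, but that set is one connected cascade. In Theorem 1 all clusters of adopters have bounded size. Askalidis, Berry and Subramanian [5] prove hardness of explaining a snapshot with few seeds under deterministic threshold dynamics. Our hardness result concerns likelihoods on a uniform lattice. The idea that conditioning can expose a hidden phase transition comes from the theory of non-Gibbsian measures [6]. It has been applied to high-noise dynamics started from a low-temperature state, on lattices [7] and trees [8], and to low-noise dynamics in mean field [9]. Here the initial state is deterministic, and the hidden spins record the order of adoption. We also use Dobrushin's translation form of the Peierls argument [10] and Barahona's encoding of independent sets [11].

## II. COORDINATION GAMES ON THE TORUS

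The $n$ agents occupy a square torus, and each has four neighbors. A link pays $(1-h)/2$ if both ends play the status quo $A$, pays $(1+h)/2$ if both play $B$, and pays $0$ otherwise. Each agent revises at rate one. If $r$ of her neighbors play $B$, she chooses $B$ with probability
$$p(r)=\frac1{1+e^{\beta(\theta-r)}},\qquad \theta=2(1-h).$$

Throughout, $t>0$ and $h\in(0,1)\setminus\{1/2\}$ are fixed. Thus $\theta\in(0,2)$ has distance $\gamma>0$ from the integers. One adopting neighbor makes $B$ the best response if $\theta<1$, and two are needed if $\theta>1$.

A flip to $B$ has *cost* $(\theta-r)^+$, and a flip to $A$ has cost $(r-\theta)^+$. Up to scale, these are the edge weights of [1]. Every flip satisfies
$$\frac{e^{-\beta\,\mathrm{cost}}}{1+e^{-\beta\gamma}}\le\mathrm{rate}\le e^{-\beta\,\mathrm{cost}}.\tag{1}$$

## III. COMPARING FIRST MOVERS

We identify a snapshot $z$ with its set of $B$ players, the *adopters*. Let $e_i$ be the state in which only $i$ plays $B$. The likelihood of $i$ is $\mathcal L_i(z)=P^{t,\beta}_{e_i}(z)$, the probability of being in $z$ at time $t$ when starting from $e_i$.

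### A. Locality

The high-noise case follows from a standard expansion (compare [12]), and we include it for contrast.

*Proposition 1:* There are $\beta_1>0$ and $C$ such that, for $\beta\le\beta_1$ and on every torus, any snapshots $z,z'$ that agree within distance $\ell$ of $\{i,j\}$ satisfy
$$\left|\log\frac{\mathcal L_i(z)}{\mathcal L_j(z)}-\log\frac{\mathcal L_i(z')}{\mathcal L_j(z')}\right|\le Ce^{-\ell}.$$

The proof is in Appendix I. At low noise there is no decay at all.

*Theorem 1:* For every $M>1$ there are an integer $N$, an $N$-periodic snapshot $z$ and a number $\beta_0$ such that the following holds for all $\beta\ge\beta_0$ and all even $L\ge4$. Divide the torus of side $NL$ into $N\times N$ blocks. Each block $y$ contains two adopters $w_y^+,w_y^-$ with these properties.

(a) For every agent $i$ and every block $y$ not containing $i$, there are $w\in\{w_y^+,w_y^-\}$ and an agent $j$, in a block adjacent to that of $i$, such that
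$$\mathcal L_j(z\setminus w)\ge M\,\mathcal L_i(z\setminus w).$$

(b) There are agents $i,j$ at distance $N$ with $\mathcal L_i(z)=\mathcal L_j(z)$ such that, for every block $y$ containing neither, deleting one of $w_y^\pm$ gives $\mathcal L_i/\mathcal L_j\ge M$, and deleting the other gives $\mathcal L_i/\mathcal L_j\le1/M$.

*Corollary 1:* In this setting, consider a randomized algorithm that names the more likely of two given agents with probability at least $2/3$ whenever their likelihoods differ by a factor of at least $M$. In the worst case it reads at least $(L^2-2)/3=\Omega(n)$ entries of the snapshot.

Both are proved in Appendix III. By Proposition 1, a bounded number of entries suffices for the same task when $\beta\le\beta_1$.

### B. Complexity

*Theorem 2:* Let $\beta=\beta(n)\ge n$. Unless P = NP, no polynomial-time algorithm names the more likely first mover of two given agents from a snapshot of the $n$-agent torus. This holds even under the promise that both agents minimize the shortest path cost and that their likelihoods differ by a factor of at least $\exp(n^{1/30})$.

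The proof is in Appendix IV.

### C. The snapshots

Let $k$ be a large integer, and put
$$m=k^4,\qquad K=k^{13},\qquad N=2K+2,\qquad R=8K+16.$$
Give each block the coordinates $\{-K,\dots,K+1\}^2$. Its adopters form a *gadget*, made of a ring and two arms.

The *ring* is a square with protruding corners. In the first quadrant it follows straight segments through
$$(K-2,0),\ (K-2,c),\ (K,c),\ (K,K),\ (c',K),\ (c',K-2),\ (0,K-2).$$
The other quadrants are reflected copies, each with its own $c,c'$. The eight segments on the boundary of $[-K,K]^2$ are the *faces*. Each has between $6$ and $k$ agents. For all such choices the ring is an induced cycle of length $R$, on which the four corners $(\pm K,\pm K)$ and the four side midpoints are equally spaced.

The *arms* are straight paths of $m$ agents running inward from two opposite midpoints. The other two midpoints are the *poles*, named $+$ and $-$. A gadget is *upright* if these are at the top and bottom respectively, and *sideways* if they are at the right and left.

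Opposing faces of adjacent blocks have equal length. They are separated by one line of non-adopters, which we call *contacts*.

The idea is as follows. Given the snapshot, each gadget typically grows from near one pole, which defines a spin $\sigma_x\in\{+,-\}$ for its block $x$. The two corners nearer that pole are *early*, and the other two are *late*. A contact must resist its neighbors until time $t$, and the chance of this depends on when they adopted. The spins therefore interact through
$$Q(\sigma)=\sum_{\text{pairs of opposing faces}}(\text{face length})\cdot\mathbf 1\{\text{both of their corners are early}\}.$$
Appendix II makes this precise, uniformly in the number of blocks.

## IV. CONCLUSIONS

On the square torus, comparing first movers is a local problem at high noise and, in the worst case, a global one at low noise. In our examples every adopter solves the shortest path problem, so the effect lies entirely in the prefactors that this problem discards. The snapshots are atypical, and we make no claim about typical ones. We leave open the case $h=1/2$, and whether Theorem 2 holds at fixed $\beta$.

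## APPENDIX I: PROOF OF PROPOSITION 1

Relative to the dynamics at $\beta=0$, a trajectory has density $\prod_v(1+\varphi_v)$. Here $\varphi_v$ depends on the trajectories of $v$ and her neighbors, and $|\varphi_v|\le e^{4\beta(t+n_v)}-1$, where $n_v$ counts the flips of $v$. At $\beta=0$ and given both endpoints, the agents are independent, and $n_v$ is Poisson$(t/2)$ conditioned on its parity.

Expanding the product writes $\mathcal L_i(z)/P^{t,0}_{e_i}(z)$ as a polymer partition function. The polymers are sets $P$ connected by steps of length at most two. Their activities have modulus at most $\delta^{|P|}$, where $\delta\to0$ as $\beta\to0$.

For small $\delta$, the Kotecký–Preiss theorem [13] expresses the logarithm as a sum over clusters. The clusters of total size at least $s$ through a given agent have total absolute weight at most $e^{-2s}$. In the difference to be bounded, a cluster cancels unless it comes within distance one of both $\{i,j\}$ and $z\triangle z'$. Such a cluster has size at least $\ell/2-1$. Finally, the likelihood ratio at $\beta=0$ depends only on the states of $i$ and $j$. ∎

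## APPENDIX II: THE HIDDEN SPIN SYSTEM

From now on $k$ is large and $\beta\ge K^2$. Implied constants depend only on $t$ and $h$. Distances between blocks are graph distances in the $L\times L$ torus.

The candidate $i$ is any agent, and her block is called *seeded*. At most one other block is *cut*, meaning that one of its poles has been deleted from the snapshot.

A *history* $\omega$ lists the flips on a route from the all-$A$ state to $z$, with $i$ flipping at time $0$. With Lebesgue measure on the other flip times,
$$Z_i:=p(0)\mathcal L_i(z)=\int\prod_xD_x\,d\omega .$$
Here $D_x$ is the product of the rates of the flips in block $x$, multiplied by
$$E_x=\exp\Big(-\int_0^t\sum_{v\in x}(\text{flip rate of $v$ at time $s$})\,ds\Big).$$

For $v\in z$, let $T_v$ be her last flip time, and let $d_v$ count her neighbors $u\in z$ with $T_u<T_v$. All other flips pair up into *episodes*, in which an agent takes up $B$ and later abandons it. Let $n_x$ count the episodes in block $x$.

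Put $f(s)=1$ if $\theta>1$, and $f(s)=e^{-2(t-s)}$ if $\theta<1$. Define
$$\Phi(s)=\frac{\int_0^sf}{\int_0^tf},\qquad a=\Phi^{-1}(\tfrac14),\qquad b=\Phi^{-1}(\tfrac34),\qquad f_x=\prod_{v\in z\cap x}f(T_v).$$
Each adopter gets the *label* $U_v=\Phi(T_v)$. A deleted pole gets the label $1$.

### A. One gadget

Let $\mathcal C$ be the event that the labels have exactly one local minimum on the gadget, called the *source*. Let $G_\sigma\subset\mathcal C$ be the event that the source is on the ring and
$$|U_v-2\,\mathrm{dist}(v,\text{pole }\sigma)/R|\le1/k$$
for every ring agent $v$, with distance measured along the ring.

*Lemma 1:* Let the labels be independent and uniform on $[0,1]$, with at most one exception: some agent has label $0$, or a pole has label $1$. Put $\rho=2^R4^{-m}/(R!\,m!^2)$. Then
$$P(\mathcal C)\le K^{O(1)}\rho,\qquad P\big(\mathcal C\setminus(G_+\cup G_-)\big)\le e^{-k^2/2}\rho .$$
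Moreover, $P(G_\sigma)\ge K^{-O(1)}\rho$ if there is no exception, if pole $\sigma$ has label $0$, or if pole $-\sigma$ has label $1$.

*Proof:* On $\mathcal C$ every sublevel set is connected, so the ring labels have one local minimum on the ring. The latter event has probability $2^{R-2}/(R-1)!$, and we condition on it.

The order of the ring labels is then generated by growing an arc from a point $s$, extending it left or right by fair coin tosses. The point $s$ is uniform, unless a ring agent has label $0$, in which case it is that agent. If a pole has label $1$, we instead grow the arc in decreasing order from that pole and let $s$ be the other pole. The values of the labels are uniform order statistics, independent of the order.

Put $\varepsilon=k^{-4}$. By Hoeffding's inequality and a union bound, outside an event of probability $e^{-\Omega(\varepsilon^2K)}=e^{-\Omega(k^5)}$,
$$|U_v-2\,\mathrm{dist}(v,s)/R|\le\varepsilon\quad\text{for all ring agents }v.\tag{2}$$

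Let $u,u'$ be the ring agents carrying the arms, and put $\zeta=2\,\mathrm{dist}(u,s)/R$. Given the ring labels, $\mathcal C$ can occur in two ways.

- *The source is in an arm*, say that of $u$. This requires $u$ to be the ring minimum, and it has probability at most $m2^m(1-U_{u'})^m/m!^2$. Under (2) we then have $1-U_{u'}\le3\varepsilon$.
- *Both arms increase away from the ring.* This is impossible if an arm has a label $0$. Otherwise it has probability $[(1-U_u)(1-U_{u'})]^m/m!^2$. Under (2), the bracket is within $2\varepsilon$ of $\zeta(1-\zeta)$.

The first case and the failure of (2) together contribute at most $e^{-m}4^{-m}/m!^2$. Under (2), the second case has probability $O(4^{-m}/m!^2)$, and this order is attained when $s$ is a pole.

If $|\zeta-\frac12|\le\frac1{2k}$, then (2) and the second case imply $G_\sigma$ for the pole $\sigma$ nearer to $s$. Otherwise the second case has probability at most $e^{8-k^2}4^{-m}/m!^2$. All three bounds follow. ∎

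A block is *good* if it has no episodes and its labels lie in $G_+\cup G_-$. Otherwise it is *faulty*. Every block receives a spin, as follows.

- A cut block has the sign of its remaining pole.
- The seeded block has the sign $\sigma(i)$ of the pole nearer to $i$ along the ring, or $+$ if this is undefined.
- Any other block has spin $-$ on $G_-$ and spin $+$ elsewhere.

In every case, a good block with labels in $G_\sigma$ has spin $\sigma$.

Define a measure on the histories of block $x$ by
$$\nu_x(d\omega_x)=\frac{f_x\,d\omega_x}{\rho\,(\int_0^tf)^{R+2m}}.$$
On episode-free histories this is $\Theta(1)P/\rho$, with $P$ as in Lemma 1. So the good histories have mass at most $K^{O(1)}$. Those with a given permitted spin have mass at least $K^{-O(1)}$, provided that $i$ is a pole if $x$ is seeded.

### B. Interaction between gadgets

Write $\sum_{v\in z\cap x}(\theta-d_v)^+=W_x+\xi_x$, where $\mu_d$ counts the adopters in $x$ with $d_v=d$ and
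$$\xi_x=\begin{cases}\theta(\mu_0-1),&\theta<1,\\ (2-\theta)(\mu_0-1)+(\theta-1)\mu_3,&\theta>1.\end{cases}$$
Since $\sum d_v$ is the number of edges of the gadget, $W_x$ does not depend on the history. A gadget has no more edges than vertices, so $\mu_0=1$ forces $\mu_3=0$. Hence $\xi_x=0$ on $\mathcal C$, and $\xi_x\ge\gamma$ elsewhere.

*Lemma 2:* Let $\chi$ be the sign of $\theta-1$.

(i) Every history satisfies $E_x\le e^{O(k)+tn_x}f_x$.

(ii) We can write $D_x=e^{-\beta W_x+Y_x(\sigma)}\,\Psi_x\,f_x$, where $Y_x=O(k)$ and
$$\sum_xY_x(\sigma)=\text{const}-\chi(b-a)Q(\sigma).$$
The factor $\Psi_x$ is determined, by a translation-invariant rule, by block $x$ and its four neighbors. It equals $e^{O(1)}$ when these five blocks are good.

*Proof:* Rounding every rate to $0$ or $1$ changes $\log E_x$ by at most $tN^2e^{-\beta\gamma}=O(1)$, so we use rounded rates.

Part (i) is trivial for $\theta>1$. For $\theta<1$, all but $O(k)$ adopters $v$ have two non-adopting neighbors in $x$ whose only neighbor in $z$ is $v$. Each such neighbor contributes a factor of at most $e^{-(t-T_v)}$, unless she has an episode. This gives (i).

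For (ii), suppose the five blocks are good. By (1), the flips in $x$ contribute $e^{-\beta W_x+O(1)}$. At each time the $B$ players of the gadget form a connected set, so only $O(1)$ gadget agents have rate $1$. Apart from contacts, only $O(1)$ non-adopters have two neighbors in $z$. Hence $\log E_x=\log f_x+Y_x+O(1)$, where
$$Y_x=\begin{cases}-\displaystyle\sum_{\text{contacts in }x}(t-\max T),&\theta>1,\\[2ex] \displaystyle\sum_{\text{faces of }x}\ \sum_{v\in\text{face}}(t-T_v)-\sum_{\text{contacts in }x}(t-\min T),&\theta<1.\end{cases}$$
The maximum and minimum are over the two adopters next to the contact.

In a good block, a face agent has $T_v=a+O(1/k)$ at an early corner and $T_v=b+O(1/k)$ at a late one. Define $Y_x(\sigma)$ by substituting $a$ and $b$, which changes $Y_x$ by $O(1)$. The identity in (ii) then defines $\Psi_x$ for all histories.

On summing over $x$, each contact contributes $-\chi(t-\max T)$. After the substitution, $\max T$ equals $a$ if both corners are early, and $b$ otherwise. ∎

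Consequently, with $c_z$ independent of $i$,
$$Z_i=c_z\int e^{-\chi(b-a)Q(\sigma)}\prod_x\Psi_x\prod_x\nu_x(d\omega_x).\tag{3}$$

### C. Removing faults

Episodes cannot be dismissed on cost alone, because a temporary adopter can carry $B$ between gadgets at no extra cost. The next lemma controls them. We write $Z_i(\cdot)$ for the integral restricted to an event.

*Lemma 3:* Let $V$ be a set of blocks, $\mathcal S$ a set of spin configurations, and $i^*$ the pole $\sigma(i)$ of the seeded block. Then
$$Z_i(\sigma\in\mathcal S)\le2^{|V|}\max_{i'\in\{i,i^*\}}Z_{i'}(\sigma\in\mathcal S,\ \text{all of $V$ good}).$$

*Proof:* Link faulty blocks at distance at most two, and let $F$ be the union of the resulting clusters that meet $V$. Fix $F$ and the history outside it. All other blocks within distance two of $F$ are good. Let $\bar F$ consist of $F$ and its neighbors. Only the factors $D_x$ with $x\in\bar F$ depend on the history in $F$.

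*Step 1: a cost identity.* For an episode $\alpha$ in $F$, let $r_\alpha$ and $r'_\alpha$ be the numbers of neighbors playing $B$ at its start and end. For an adopter $v$ in $\bar F$, let $q_v$ count her neighbors who are in an episode at time $T_v$.

Consider the number of edges with both ends playing $B$ and at least one end in an episode of $F$. It starts and ends at zero, so
$$\sum_vq_v+\sum_\alpha(r_\alpha-r'_\alpha)=0.\tag{4}$$
Using $y^+=y+(-y)^+$ and (4), the total cost of the flips in $\bar F$ is
$$\sum_{x\in\bar F}(W_x+\xi_x)+\sum_v\xi_v+\sum_\alpha\xi_\alpha,\tag{5}$$
where
$$\xi_v=(d_v+q_v-\theta)^+-(d_v-\theta)^+,\qquad \xi_\alpha=(r_\alpha-\theta)^++(\theta-r'_\alpha)^+.$$
Each $\xi$ is either zero or at least $\gamma$.

*Step 2: a bound for each block.* Put $\Lambda=e^{k^2/4}$ and
$$g_x=e^{-\beta\xi_x}\prod_{v\in z\cap x}e^{-\beta\xi_v}\Lambda^{q_v}\prod_{\alpha\text{ in }x}e^{-\beta\xi_\alpha}\Lambda^{r_\alpha-r'_\alpha}.$$
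By (1), (4) and (5), the product of the flip rates in $\bar F$ is at most $\prod_{x\in\bar F}e^{-\beta W_x}g_x$. We claim that
$$g_x\le\Lambda^{-n_x/2}\cdot\begin{cases}1&\text{on }G_+\cup G_-,\\ \Lambda&\text{on the rest of }\mathcal C,\\ e^{-\beta\gamma/2}&\text{off }\mathcal C.\end{cases}\tag{6}$$

An episode with $\xi_\alpha=0$ has $r_\alpha<\theta<r'_\alpha$, so it contributes at most $\Lambda^{-1}$. Any other episode contributes at most $e^{-\beta\gamma}\Lambda^4\le\Lambda^{-2}$. An adopter contributes at most $1$, except that she contributes $\Lambda$ when $\theta>1$, $d_v=0$ and $q_v=1$. Since $\Lambda^{R+2m}\le e^{\beta\gamma/2}$, this proves the last two cases.

In the first case only the source $v$ can be exceptional, so suppose she is. She lies within $R/k$ of a pole, on a straight part of the ring, and all agents within distance two of her are in block $x$. Some neighbor $u$ has an episode $\alpha$, so $n_x\ge1$. The bound follows if $n_x\ge2$ or $\xi_\alpha>0$.

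Otherwise $\alpha$ is the only episode in $x$, and $r'_\alpha\ge2$. Then two neighbors of $u$ have adopted permanently before $\alpha$ ends. The non-adopting neighbors of $v$ have only one neighbor in $z$, so $u$ is on the ring and is a local maximum of the labels there. But on $G_\pm$ the only such maximum is near the opposite pole. This contradiction proves (6).

*Step 3: integration.* Given the times $T_v$, the ways to place $s$ episodes in a block have total measure at most $(N^2(t+t^2))^s$. Let $\bar g_x$ be the right side of (6), which depends only on $\omega_x$. Lemma 1 and $1/\rho=e^{O(K\log K)}$ give
$$\int_{\text{faulty}}e^{tn_x}\bar g_x\,d\nu_x\le O\Big(\Lambda e^{-k^2/2}+\frac{e^{-\beta\gamma/2}}{\rho}\Big)+K^{O(1)}\sum_{s\ge1}\Big(\frac{O(K^2)}{\sqrt\Lambda}\Big)^s\le e^{-k^2/10}.$$
For $x\in\bar F\setminus F$ we have $n_x=0$ and $\bar g_x=1$. With Lemma 2(i), these estimates bound the integral over the faulty histories in $F$.

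Now fill $F$ instead with good histories having the same spins, using the candidate $i^*$ if the seeded block is in $F$. Each block has $\nu_x$-mass at least $K^{-O(1)}$ of such histories. Lemma 2(ii) gives $D_x\ge e^{-\beta W_x-O(k)}f_x$ throughout $\bar F$. Since $|\bar F|\le5|F|$, the faulty integral is at most
$$\big(e^{O(k)-k^2/10}\big)^{|F|}\le e^{-k|F|}$$
times the repaired one. In the repaired history all of $V$ is good.

There are $e^{O(s)}$ possible clusters of size $s$ through a given block. Hence $\sum_Fe^{-k|F|}\le2^{|V|}$, which completes the proof. ∎

*Remark:* Identity (5) also holds on the whole torus. It shows that every history costs at least $\sum_xW_x$. Equality holds when each gadget grows as a connected set without episodes, and any adopter can start such a history. So every adopter minimizes the shortest path cost.

## APPENDIX III: PROOFS OF THEOREM 1 AND COROLLARY 1

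Let $z$ have all gadgets upright and all faces of length $k$. Let $w_y^\pm$ be the poles of block $y$, and put $\beta_0=K^2$.

A horizontal pair of blocks contributes $k$ to $Q$ if their spins agree. A vertical pair contributes $2k$ if the lower spin is $+$ and the upper is $-$. Around each column, the two kinds of disagreement are equally frequent. Therefore
$$Q=k\,(\#\text{horizontal agreements}+\#\text{vertical disagreements}).$$
Let $\kappa=\pm(1,0)$ if $\theta>1$, and $\kappa=\pm(0,1)$ if $\theta<1$. Put $s_x=(-1)^{x\cdot\kappa}\sigma_x$ and $J=k(b-a)$. The exponential in (3) is then proportional to $e^{-JH}$, where $H$ counts the adjacent pairs of blocks with different values of $s$.

*Claim:* Let $i$ lie in block $x_0$. Cut a block $y\notin\{x_0,x_0+\kappa\}$ so that $s_y=-s_{x_0}$, and let $j$ be the pole $\sigma(i)$ of block $x_0+\kappa$. If $k$ is large in terms of $t,h,M$, then $Z_i\le Z_j/M$.

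Replacing $s$ by $-s$ if necessary, assume that $s_{x_0}=-$ and $s_y=+$.

*Step 1: a contour.* Given a history, let $S_0$ be the component of $\{s=-\}$ containing $x_0$. Let $S^c$ be the component of $S_0^c$ containing $y$. Both $S$ and $S^c$ are connected. Every edge of the boundary $\partial S$ has $s=-$ at its inner end and $s=+$ at its outer end.

There are $e^{O(\ell)}$ possible sets $S$ with $|\partial S|=\ell$, uniformly in $L$. Indeed, the dual of a minimal edge cut of the torus is connected or has two noncontractible components. If $\ell<L$, it is connected and passes within distance $\ell$ of $x_0$ or $y$. If $\ell\ge L$, there are at most $\ell^4$ ways to choose a starting point in each component.

Fix $S$. Let $V_0$ consist of $x_0$ and the endpoints of $\partial S$, and let $V_r$ be its $r$-neighborhood. Then $|V_4|=O(\ell)$. By Lemma 3, at the price of a factor $e^{O(\ell)}$ and possibly replacing $i$ by $i^*$, we may assume that all of $V_4$ is good.

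*Step 2: a translation.* From such a history $\omega$, build histories $\omega'$ with candidate $j$ as follows.

- Keep the histories of the blocks in $S^c\setminus V_0$.
- Translate the histories of the blocks in $S\setminus V_0$ by $\kappa$. They remain in $S$.
- Fill the remaining $|V_0|$ blocks with arbitrary good histories having $s=+$.

The block $x_0+\kappa$ is among those filled, and the candidate $j$ gives it $s=+$. The cut block lies outside $S$ and also has $s=+$. So $\omega'$ ends in the same snapshot.

Translation by $\kappa$ reverses $s$. The blocks of $S$ with $s=+$ all lay in $S\setminus V_0$, and their translates are exactly the blocks of $S$ that now have $s=-$. Spins outside $S$ are unchanged. Hence $H(\omega')=H(\omega)-\ell$.

Every factor $\Psi_x(\omega)$ with $x\notin V_1$ reappears in $\omega'$, at $x+\kappa$ if $x\in S$ and at $x$ otherwise. The other factors of $\omega'$ sit in $V_2$. They involve only blocks that were freshly filled or copied from $V_4$, and these are good. By Lemma 2(ii), the unmatched factors in each history have product $e^{O(\ell)}$.

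The copying is injective and preserves $\prod\nu_x$. The discarded histories have mass at most $K^{O(\ell)}$, and the fresh ones have mass at least $K^{-O(\ell)}$. By (3), the set $S$ therefore contributes at most $K^{O(\ell)}e^{-J\ell}Z_j$ to $Z_i$. Summing over $S$,
$$\frac{Z_i}{Z_j}\le\sum_{\ell\ge4}\big(k^{O(1)}e^{-k(b-a)}\big)^\ell\le\frac1M$$
for large $k$. This proves the claim.

For (a), choose the sign of $\kappa$ so that $x_0+\kappa\ne y$, and delete the pole of $y$ that makes $s_y=-s_{x_0}$.

For (b), let $i$ and $j$ be the top poles of blocks $0$ and $\kappa$. Translation invariance gives $\mathcal L_i(z)=\mathcal L_j(z)$. The two candidates give their blocks opposite values of $s$. So the claim applies to $(i,\kappa)$ for one deleted pole of $y$, and to $(j,-\kappa)$ for the other. ∎

*Proof of Corollary 1:* Take $i,j$ as in (b), and delete a uniformly random one of the $2(L^2-2)$ eligible poles. Couple the run of the algorithm with its run on $z$, stopped after $q$ reads. The runs differ with probability at most $q/(2(L^2-2))$. Any answer given on $z$ is correct for exactly half of the deletions. Success probability $2/3$ therefore requires $q\ge(L^2-2)/3$. ∎

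## APPENDIX IV: PROOF OF THEOREM 2

*Step 1: a hard quadratic function.* Maximum independent set is NP-hard on planar graphs of maximum degree three [14]. Such a graph $\Gamma$ can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint paths [15]. Place the drawing in the $L\times L$ torus of blocks, with $L$ large and even.

For $X\in\{0,1\}^{L\times L}$, define
$$Q_0(X)=-\sum_{v\in\Gamma}X_v+2\sum_{\text{paths }x_0\dots x_l}\Big(X_{x_{l-1}}X_{x_l}+\sum_{r=1}^{l-1}(X_{x_{r-1}}-X_{x_r})^2\Big).$$
The least value of a bracket, given the ends of its path, is $1$ if both ends equal $1$ and is $0$ otherwise. So $-\min Q_0$ is the independence number of $\Gamma$. The function $Q_0$ has bounded integer coefficients and only nearest-neighbor quadratic terms.

*Step 2: realizing it by a snapshot.* Alternate upright and sideways gadgets in a checkerboard pattern, and put $X_x=\mathbf 1\{\sigma_x=+\}$. The side shared by adjacent blocks $x,y$ carries a pole of exactly one of them, say $y$. Its two pairs of faces enter $Q$ through the products
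$$X_x\tilde X_y\quad\text{and}\quad(1-X_x)\tilde X_y,$$
where $\tilde X_y$ is $X_y$ or $1-X_y$ according to that pole.

These products have opposite coefficients of $X_xX_y$, so nonnegative multiples of them can match any quadratic term. Their sum is $\tilde X_y$, and both $X_y$ and $1-X_y$ arise in this way. So the linear terms can then be corrected.

Thus, up to a constant, $\chi Q_0$ is a combination of the products with integer coefficients in $[0,C]$, for an absolute constant $C$. Put $k=L^3$ and $\lambda=\lfloor k/(2C)\rfloor$. Give each pair of faces the length $6+\lambda\cdot(\text{its coefficient})$. The sum of all the products is constant, so
$$\chi Q=\lambda Q_0+\text{const}.$$
The torus has $n=\Theta(L^{80})$ agents, and $\beta\ge n\ge K^2$.

*Step 3: reading off a minimizer.* Let $i^\pm$ be the poles of a block $x$. Apply (3), Lemma 2(ii), and Lemma 3 with $V$ the set of all blocks. This gives
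$$\log\mathcal L_{i^\pm}(z)=c-(b-a)\lambda\min_{\sigma_x=\pm}Q_0+O(L^2\log L),$$
with the same $c$ for both signs. If the two minima differ, the likelihoods differ by a factor $e^{\Omega(L^3)}\ge\exp(n^{1/30})$. By the remark after Lemma 3, both poles minimize the shortest path cost. So the promise holds, and the algorithm returns the value that $X_x$ takes in every minimizer.

If the minima are equal, either value extends to a minimizer. We may therefore stop the algorithm at its time bound and choose arbitrarily if it has not answered.

Add to $Q_0$ a penalty of $1$ for the rejected value of $X_x$, and repeat with the next block. The coefficients remain bounded. After $L^2$ calls we have a minimizer of the original $Q_0$, and hence the independence number of $\Gamma$. ∎

## REFERENCES

[1] R. Berry and V. G. Subramanian, "Spotting trendsetters: Inference for network games," *Proc. Allerton Conference*, 2012.

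[2] L. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, 5, 1993.

[3] A. Montanari and A. Saberi, "The spread of innovations in social networks," *PNAS*, 107, 2010.

[4] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?," *IEEE Trans. Inf. Theory*, 57, 2011.

[5] G. Askalidis, R. A. Berry and V. G. Subramanian, "Explaining snapshots of network diffusions: Structural and hardness results," arXiv:1402.6273, 2014.

[6] A. C. D. van Enter, R. Fernández and A. D. Sokal, "Regularity properties and pathologies of position-space renormalization-group transformations," *J. Stat. Phys.*, 72, 1993.

[7] A. C. D. van Enter, R. Fernández, F. den Hollander and F. Redig, "Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures," *Commun. Math. Phys.*, 226, 2002.

[8] S. Bergmann, C. Külske and N. Schubert, "Dynamical Gibbs-non-Gibbs transitions for finite-alphabet models on trees," arXiv:2608.14802, 2026.

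[9] V. Ermolaev and C. Külske, "Low-temperature dynamics of the Curie-Weiss model: Periodic orbits, multiple histories, and loss of Gibbsianness," arXiv:1005.0954, 2010.

[10] R. L. Dobrushin, "The problem of uniqueness of a Gibbsian random field and the problem of phase transitions," *Funct. Anal. Appl.*, 2, 1968.

[11] F. Barahona, "On the computational complexity of Ising spin glass models," *J. Phys. A*, 15, 1982.

[12] C. Maes and K. Netočný, "Spacetime expansions for weakly coupled interacting particle systems," *J. Phys. A*, 35, 2002.

[13] R. Kotecký and D. Preiss, "Cluster expansion for abstract polymer models," *Commun. Math. Phys.*, 103, 1986.

[14] M. R. Garey and D. S. Johnson, "The rectilinear Steiner tree problem is NP-complete," *SIAM J. Appl. Math.*, 32, 1977.

[15] L. G. Valiant, "Universality considerations in VLSI circuits," *IEEE Trans. Comput.*, 30, 1981.
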